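# Which Orderings Can Be Combined with Every Global Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propagator for any constraint on rows can be turned into one that also orders two rows lexicographically. We determine what can replace the lexicographic ordering. A relation between two independently constrained rows can be propagated with polynomially many calls to their propagators exactly when its sections are unions of polynomially many boxes and its induced matchings have polynomial size. Every ordering without ties forces a deterministic propagator to make a linear number of calls, so the lexicographic ordering is optimal among these up to a constant factor. For orderings recognized by a finite automaton we prove a decidable dichotomy: the combination is either polynomial for every tractable row constraint, or NP-hard for some.

## 1 Introduction

Interchangeable rows in a matrix model are usually handled by ordering them. In a roster, for instance, each row is the schedule of one nurse, a global constraint $C$ describes the legal schedules, and an ordering constraint removes rosters that differ by a permutation of nurses. Katsirelos, Narodytska and Walsh [1] showed that the two kinds of constraint can be propagated together. Their C&Lex propagator enforces domain consistency on $C(X)\wedge C(Y)\wedge X\le_{lex}Y$ with $O(n)$ calls to a propagator for $C$, where $n$ is the length of a row. It needs to know nothing else about $C$.

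Other orderings also break row symmetry, and alternatives such as the multiset and Gray code orderings have been studied [2,3]. Rows may also be linked by relations that are not orderings, such as the Hamming distance constraints suggested in [1]. Which of these can be combined with *every* constraint, and can any ordering be combined more cheaply than Lex? We give three answers, all for deterministic algorithms that enforce domain consistency.

- **Arbitrary relations.** When the rows may have different constraints, two combinatorial parameters of the relation determine the number of calls up to a polynomial. A variant covers reflexive or irreflexive relations with one shared constraint (Proposition 4). This result counts calls, not time.
- **Orderings without ties.** Every such ordering needs $\Omega(n)$ calls, even with one shared constraint (Proposition 5). The linear overhead of C&Lex therefore cannot be avoided by choosing another such ordering.
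- **Orderings recognized by a fixed automaton.** Either the combination takes polynomial time whenever the row propagators do, or it is NP-hard for some row constraint with a polynomial time propagator. We can decide from the automaton which case holds (Proposition 9).

We also show that, for fixed $k\ge1$, Hamming distance at least $k$ needs polynomially many calls, while Hamming distance at most $k$ needs exponentially many.

## 2 Background

Let $D$ be a set of $d\ge2$ values. A *row* is a word $x\in D^n$, and we identify a constraint with its set of solutions $C\subseteq D^n$. A *box* is a product of $n$ nonempty subsets of $D$, that is, a choice of domains. We write $\mathrm{hull}(A)$ for the smallest box containing $A$, with $\mathrm{hull}(\emptyset)=\emptyset$.

A propagator that enforces *domain consistency* (DC) on $C$ maps a box $B$ to $\mathrm{hull}(C\cap B)$. One evaluation of this map is a *call*. If the answer is nonempty, $n$ further calls find a member of $C\cap B$ by fixing one variable at a time. If $U$ is a union of $k$ given boxes, then $k$ calls compute $\mathrm{hull}(C\cap B\cap U)$.

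Let $R\subseteq D^n\times D^n$ be a nonempty relation. Its *sections* are the sets $R[x]=\{y:(x,y)\in R\}$ and $R^{-1}[y]=\{x:(x,y)\in R\}$. We put $R[A]=\bigcup_{x\in A}R[x]$, and similarly for $R^{-1}$.

An *ordering* $\preceq$ is a transitive relation in which $x\preceq y$ or $y\preceq x$ for all $x,y$. Two rows are *tied* if both hold, and $x\prec y$ means that $y\preceq x$ fails. An ordering is *linear* if distinct rows are never tied.

## 3 The C&R constraint

The constraint $\text{C\&R}(X,Y,C_1,C_2)$ holds iff $X\in C_1$, $Y\in C_2$ and $(X,Y)\in R$. Enforcing DC from domains $B_1,B_2$ means computing
$$\mathrm{hull}\big(C_1\cap B_1\cap R^{-1}[C_2\cap B_2]\big)\quad\text{and}\quad \mathrm{hull}\big(C_2\cap B_2\cap R[C_1\cap B_1]\big).$$

A *general purpose propagator* for $R$ is a deterministic algorithm that does this for all constraints and domains, and accesses the constraints only through calls. Let $Q_2(R)$ be the least worst-case number of calls of such an algorithm. Let $Q_1(R)\le Q_2(R)$ be the same quantity when $C_1=C_2=C$.

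We use two parameters of $R$.

- The *cover number* $s(R)$ is the least $s$ such that every section is a union of at most $s$ boxes.
- The *induced matching number* $\mu(R)$ is the largest $\mu$ for which there are pairs $(x_1,y_1),\dots,(x_\mu,y_\mu)$ with $(x_j,y_k)\in R$ iff $j=k$. Such pairs form an *induced matching*.

**Example 1.** Every ordering has $\mu=1$, since the sets $R[x]$ are nested. The lexicographic and Gray code orderings have $s\le n+1$: use one box for $x$, and one for each position where another row may first differ from $x$.

On Boolean rows, the multiset ordering compares numbers of ones. A box containing two rows with exactly $\lfloor n/2\rfloor$ ones also contains a row with fewer, so $s\ge\binom n{\lfloor n/2\rfloor}$. Pointwise comparison of Boolean rows shows the opposite behavior. It has $s=1$, but the pairs $(x,x)$ with $\lfloor n/2\rfloor$ ones form an exponentially large induced matching.

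### 3.1 Propagating C&R

C&Lex relies on the fact that one solution of $C_1$, the least, supports every $Y$ that any solution supports. In general $\mu=\mu(R)$ solutions suffice. This observation is standard in the study of graph width parameters [4].

**Proposition 1.** *Every $A\subseteq D^n$ has a subset $A'$ with $|A'|\le\mu$ and $R[A']=R[A]$. Hence $R[A]$ is a union of at most $\mu s$ boxes. The same holds for $R^{-1}$.*

*Proof.* Take a minimal $A'\subseteq A$ with $R[A']=R[A]$. Each $x\in A'$ is related to some $y_x$ to which no other member of $A'$ is related. The pairs $(x,y_x)$ form an induced matching. ∎

#### Finding the supported rows

A greedy scan need not find these representatives. Instead, Algorithm 1 identifies $R[C\cap B]$ by eliminating candidates, in the manner of halving arguments in exact learning [5,6].

**Algorithm 1.** $\mathit{Supported}(C,B)$

1. Set $\mathcal V=\{R[A]:A\subseteq D^n\}$.
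2. While $|\mathcal V|>1$:
   - Let $P$ be the set of rows $x$ such that more than $(1-\frac1{2\mu})|\mathcal V|$ members of $\mathcal V$ contain $R[x]$.
   - Set $H=R[P]$ and $W=R^{-1}[D^n\setminus H]$.
   - If $C\cap B\cap W$ is nonempty, find a member $x$ and keep only those $F\in\mathcal V$ with $R[x]\subseteq F$.
   - Otherwise keep only those $F\in\mathcal V$ with $F\subseteq H$.
3. Return the remaining member of $\mathcal V$.

**Proposition 2.** $Q_2(R)=O\big(\mu^2(\mu s+n)\,n\log d\big)$.

*Proof.* Note that $x\in W$ iff $R[x]\not\subseteq H$. The set $T=R[C\cap B]$ is never discarded. Indeed, $R[x]\subseteq T$ for each $x\in C\cap B$, and $T\subseteq H$ if $C\cap B$ misses $W$. We show that each iteration shrinks $\mathcal V$.

1. Suppose a row $x$ is found. Since $R[x]\not\subseteq H$, we have $x\notin P$. So at most $(1-\frac1{2\mu})|\mathcal V|$ candidates remain.
2. Suppose none is found. By Proposition 1, $H=R[P']$ for some $P'\subseteq P$ of size at most $\mu$. For each $x\in P'$, fewer than $|\mathcal V|/(2\mu)$ candidates fail to contain $R[x]$. So fewer than $|\mathcal V|/2$ fail to contain $H$. Of those that contain $H$, only $H$ itself can remain. Thus at most $\lceil|\mathcal V|/2\rceil\le\frac23|\mathcal V|$ remain.

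Initially $|\mathcal V|\le(d^n+1)^\mu$ by Proposition 1, so there are $O(\mu^2n\log d)$ iterations. Each takes at most $\mu s+n$ calls, because $W$ is a union of at most $\mu s$ boxes. Once $R[C_1\cap B_1]$ is known, $\mu s$ calls to $C_2$ give the domains of $Y$. The domains of $X$ are found symmetrically. ∎

#### Both parameters are necessary

**Proposition 3.**

(a) $s(R)\le nQ_1(R)+1$.

(b) $\mu(R)\le nd\,Q_2(R)$.

(c) *Suppose an induced matching of size $m$ has $x_j[i]=a$ and $y_j[i]=b$ for all $j$, for some position $i$ and values $a\ne b$. Then $m\le2nd\,Q_1(R)$.*

*Proof.* (a) Fix $X=x$, leave $Y$ unrestricted, and let $C=\{x\}\cup(D^n\setminus R[x])$. No row other than $x$ is possible for $Y$. If a call on $B$ returns $B'$, then $B\setminus B'$ is a union of at most $n$ boxes. These boxes miss $C$, so they lie in $R[x]$.

Suppose some $y\in R[x]\setminus\{x\}$ lies in none of the sets $B\setminus B'$ arising in the run. Adding $y$ to $C$ then changes no answer, but it changes the correct domains of $Y$. This is a contradiction. Hence these boxes, and possibly $\{x\}$, cover $R[x]$. The sections $R^{-1}[y]$ are symmetric.

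(b) We use the standard fooling set argument for set disjointness. Take a largest induced matching. For $I\subseteq\{1,\dots,\mu\}$ let $C_1^I=\{x_j:j\in I\}$ and $C_2^I=\{y_j:j\notin I\}$, with unrestricted domains. Each of these instances is unsatisfiable.

Suppose $I\neq J$ produce the same sequence of answers, with $j\in I\setminus J$ say. Then $(C_1^I,C_2^J)$ produces it too, although it has the solution $(x_j,y_j)$. So there are $2^\mu$ different sequences. A call has at most $2^{nd}$ possible answers, which gives the bound.

(c) Given $C_1\subseteq\{x_1,\dots,x_m\}$ and $C_2\subseteq\{y_1,\dots,y_m\}$, post $C=C_1\cup C_2$ on both rows and fix $X[i]=a$, $Y[i]=b$. The solutions are unchanged. A call to $C$ is simulated by one call to each of $C_1$ and $C_2$. Now apply the argument of (b). ∎

Let $R^{\neq}$ denote $R$ with all pairs $(x,x)$ removed. We can now state the characterization.

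**Proposition 4.** *Fix $D$, and let $R_n\subseteq D^n\times D^n$ for each $n$.*

1. *$Q_2(R_n)$ is polynomially bounded iff $s(R_n)$ and $\mu(R_n)$ are.*
2. *If each $R_n$ is reflexive or irreflexive, then $Q_1(R_n)$ is polynomially bounded iff $s(R_n)$ and $\mu(R_n^{\ne})$ are.*
3. *If each $R_n$ is an ordering, then each of $Q_1(R_n)$ and $Q_2(R_n)$ is polynomially bounded iff $s(R_n)$ is.*

*Proof.* Parts 1 and 3 follow from Propositions 2 and 3, since orderings have $\mu=1$.

For part 2, take an induced matching of $R^{\ne}$. At least a fraction $1/(nd^2)$ of its pairs share a position $i$ and values $a\neq b$ as in Proposition 3(c). These pairs also form an induced matching of $R$. Hence $\mu(R^{\ne})\le2n^2d^3Q_1(R)$. With Proposition 3(a), this proves necessity.

Conversely, a box with one row removed is a union of at most $n$ boxes, so $s(R^{\ne})\le n\,s(R)$. Proposition 2 therefore handles $R^{\ne}$, and there is nothing to do if $R^{\ne}$ is empty. If $R$ is reflexive, one more call, on $B_1\cap B_2$, finds the values supported by solutions with $X=Y$. ∎

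The upper bound extends to a whole chain of rows, with $R$ between consecutive rows. Put $F_1=C_1\cap B_1$ and $F_{j+1}=C_{j+1}\cap B_{j+1}\cap R[F_j]$. Once $R[F_j]$ is known, a call to $F_{j+1}$ costs at most $\mu s$ calls to $C_{j+1}$, so Algorithm 1 finds $R[F_{j+1}]$. We make the same pass backwards. Each row is then filtered against the intersection of the sets from its two sides, using at most $(\mu s)^2$ calls.

### 3.2 The C&R constraint for linear orderings

For Lex, $4n+4$ calls suffice by the method of [1]: on each side, $n+1$ calls find the extreme solution and $n+1$ filter the other row. A call can return about $nd$ bits, so one might hope that a well designed linear ordering needs far fewer calls. This is not the case.

**Proposition 5.** *For every $d\ge2$ and every linear ordering $\preceq$ on $D^n$,*
$$Q_1(\preceq)>\frac{n-2\log_2n-6}{20}.$$

*Proof.* We first choose the domains, then describe an adversary that chooses $C$, and finally count the calls.

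*The domains.* There are $d^n-1$ pairs $u\prec v$ of consecutive rows. So for some position $i$ and values $a\ne b$, the number $N$ of these pairs with $u[i]=a$ and $v[i]=b$ satisfies
$$N\ge\frac{d^n-1}{nd(d-1)}\ge\frac{d^{n-2}}n.$$
These pairs are disjoint, so we can list them as $u_1\prec v_1\prec\dots\prec u_N\prec v_N$. Fix $X[i]=b$ and $Y[i]=a$. The constraint $C$ will consist of some of the listed rows. A solution is then a pair $(v_j,u_k)$ of members of $C$ with $j<k$.

*The adversary.* It keeps a set $K$ of *committed* rows and a set $S$ of *live* indices. Initially $K=\emptyset$ and $S=\{1,\dots,N\}$. Let $L=\{u_j,v_j:j\in S\}$ be the live rows. There are two invariants.

1. Every committed $v_j$ has $j>\max S$, and every committed $u_j$ has $j<\min S$.
2. Every $C$ with $K\subseteq C\subseteq K\cup L$ agrees with all answers so far.

For nonempty $S$ define
$$\alpha(S)=|\mathrm{hull}\{v_j:j\in S\}|,\quad \beta(S)=|\mathrm{hull}\{u_j:j\in S\}|,\quad \Psi(S)=\frac{|S|}{(\alpha(S)\beta(S))^{1/4}}.$$
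Then $\Psi(S)\le|S|$, and initially $\Psi(S)\ge d^{n/2-2}/n$. Discarding at most half of $S$ divides $\Psi$ by at most 2.

Suppose the algorithm calls on a box $B$, and $\Psi(S)\ge16d$. We describe a step that divides $\Psi$ by at most $16d$, after which every live $v_j$ in $B$ lies in $\mathrm{hull}(K\cap B)$.

If at least half of the live $v_j$ are outside $B$, keep only their indices. Otherwise let $S'=\{j\in S:v_j\in B\}$, so that $\Psi(S')\ge\Psi(S)/2$. For $t\in S'$ put
$$H_t=\mathrm{hull}\{v_j:j\in S',\ j\ge t\}.$$
These boxes decrease with $t$. Split $S'$ into the maximal consecutive groups $S_0,S_1,\dots$ on which $H_t$ is constant. Each change of $H_t$ removes a value from a domain, and so multiplies $|H_t|$ by at most $1-1/d$. With $\theta=(1-1/d)^{1/4}$, this gives $\alpha(S_k)\le\theta^{4k}\alpha(S')$.

Since $\theta\le1-\frac1{4d}$, we have $\sum_k\theta^k\le4d$. So some group has $|S_k|\ge\theta^k|S'|/(4d)$. For this group the powers of $\theta$ cancel, and
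$$\Psi(S_k)\ge\frac{\Psi(S')}{4d}\ge\frac{\Psi(S)}{8d}\ge2.$$
In particular $|S_k|\ge2$. Let $t=\max S_k$. Commit all $v_j$ with $j\in S'$ and $j\ge t$, and replace $S$ by $S_k\setminus\{t\}$. Dropping $t$ costs at most another factor 2. Each remaining live $v_j$ lies in $H_j=H_t\subseteq\mathrm{hull}(K\cap B)$, as required.

The step preserves invariant 1. It also preserves invariant 2, since $K$ only grows and $K\cup L$ only shrinks.

The adversary next makes the mirror image of this step for the $u_j$, with the order of the indices reversed. Now every live row in $B$ lies in $\mathrm{hull}(K\cap B)$. It returns this hull as its answer, and invariant 2 still holds.

*The count.* Suppose there are at most $Q\le(n-2\log_2n-6)/20$ calls. Since $16d\le d^5$,
$$\frac{d^{n/2-2}}{n\,(16d)^{2Q}}\ \ge\ \frac{d^{\,1+\log_2n}}n\ \ge\ 2.$$
Thus $\Psi\ge16d$ before every step, and two live indices $j<k$ remain at the end. Both $K$ and $K\cup\{v_j,u_k\}$ agree with all the answers. The first admits no solution by invariant 1, while the second does. The algorithm is wrong on one of them. ∎

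### 3.3 The C&R constraint for regular orderings

Algorithm 1 makes few calls but may compute for a long time between them. We now consider running time.

Fix $D$ and a deterministic finite automaton that reads $(x[1],y[1]),\dots,(x[n],y[n])$. The relation $R$ that it accepts is *regular*. It is a *regular ordering* if its restriction $R_n$ to each length $n$ is an ordering. The lexicographic and Gray code orderings are examples. All constants and exponents below may depend on the automaton.

For words $x,y$ of equal length, let $\langle x,y\rangle$ be the map on states induced by reading them. These maps form a finite monoid $M$, with $\langle xx',yy'\rangle=\langle x,y\rangle\langle x',y'\rangle$. An element is *accepting* if it sends the initial state to a final state. Write $m\le m'$ if, for all $f,g\in M$, whenever $fmg$ is accepting so is $fm'g$. This preorder is compatible with multiplication.

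For a nonempty word $x$ and an idempotent $e=ee$ of $M$, put
$$Z(x,e)=\{z\in D^{|x|}:\langle x,z\rangle=e\}.$$
An *obstruction* for $R$ is a triple $(x,e,w)$ such that
$$w\in\mathrm{hull}(Z(x,e))\qquad\text{and}\qquad e\not\le e\,\langle x,w\rangle\,e.$$
Informally, the blocks in $Z(x,e)$ can be repeated and exchanged freely, but mixing their values within one block can cause rejection. Obstructions for $R^{-1}$ are defined by exchanging the two rows.

Two tasks take linear time on layered graphs like that of the Regular constraint [7]. One is computing $\mathrm{hull}(Z(x,e))$, using $M$ as the set of states. The other is testing whether a box lies inside $R[x]$.

#### Covering a section

We use Simon's factorization forest theorem [8], with the height bound in [9]. It states that, given a morphism from words to a finite monoid $M$, every nonempty word has a factorization tree of height at most $3|M|$. In this tree the leaves are letters, each internal node is the concatenation of its two or more children, and the children of a node with three or more children all map to the same idempotent. Our use of it follows the approach of Pin and Weil [10].

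**Proposition 6.** *If a regular relation $R$ has no obstruction, then given $x$ we can compute in polynomial time a list of boxes whose union is $R[x]$.*

*Proof.* A *template* for $x$ is a box obtained as follows. Cut $x$ into consecutive factors. For each factor $x'$, choose either a nonempty box $\mathrm{hull}(Z(x',e))$ or, if $|x'|=1$, a single value. Take the product of these choices.

Suppose the word of pairs $(x,y)$ has a factorization tree of height at most $h$. We claim that some template for $x$ with at most $2^{h+1}-1$ factors contains $y$, and that all its members $y'$ satisfy $\langle x,y\rangle\le\langle x,y'\rangle$.

The proof is by induction on $h$. At a leaf, take $\{y\}$. At a node with two children, concatenate their templates. Otherwise the children $(x_1,y_1),\dots,(x_r,y_r)$, with $r\ge3$, all map to one idempotent $e$. Put $x'=x_2\cdots x_{r-1}$. Use the templates of the first and last children, with $\mathrm{hull}(Z(x',e))$ between them. This has at most $2(2^h-1)+1$ factors and contains $y$. As there is no obstruction, each member $y_1'wy_r'$ satisfies
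$$\langle x,y\rangle=e\ \le\ e\langle x',w\rangle e\ \le\ \langle x_1,y_1'\rangle\langle x',w\rangle\langle x_r,y_r'\rangle.$$
This proves the claim.

Hence each $y\in R[x]$ lies in a template that is contained in $R[x]$ and has fewer than $2^{3|M|+1}$ factors. There are polynomially many templates with so few factors. We list them and keep those contained in $R[x]$. ∎

#### Finding the least solution

**Proposition 7.** *Let $R$ be a regular ordering such that neither $R$ nor $R^{-1}$ has an obstruction. Then $R$ has a general purpose propagator that runs in polynomial time, counting each call as one step.*

*Proof.* Write $\preceq$ for $R$. If $C_1\cap B_1$ is empty, we fail. Otherwise let $x^*$ be a least member. It suffices to find a row $b$ tied with $x^*$. Then $R[C_1\cap B_1]=R[b]$, and Proposition 6 lets us filter $Y$. Filtering $X$ is symmetric.

We use binary search. Keep bounds $a\prec x^*\preceq b$, initially the formal symbols $-\infty$ and $+\infty$, and let $W=\{w:a\prec w\prec b\}$. While $W$ is nonempty, choose a pivot $p\in W$ and use Proposition 6 to test whether $C_1\cap B_1$ meets $R^{-1}[p]$. Set $b=p$ if it does, and $a=p$ otherwise. When $W$ is empty, $b$ is a row tied with $x^*$.

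It remains to choose the pivot. Give $p\in W$ the weight
$$|\{y\in W:y\preceq p\}|\cdot|\{z\in W:p\preceq z\}|.$$
Every triple in $W^3$ has a sorted rearrangement, so the total weight is at least $|W|^3/6$. Fix the values of $p$ from left to right, always keeping a prefix that has completions in $W$ whose average weight is at least $|W|^2/6$.

The number of completions and their total weight can be computed in polynomial time. Each is a number of paths in a layered graph of constant width, which runs one copy of the automaton for each required comparison among $a,b,y,p,z$.

Both factors of the final weight are at least $|W|/6$. So either outcome of the test removes at least a sixth of $W$, and there are $O(n)$ iterations. ∎

#### Obstructions give hardness

We use the Sauer–Shelah lemma [11]: if $A\subseteq\{0,1\}^k$ misses some pattern on every set of $r$ coordinates, then $|A|\le\sum_{i<r}\binom ki$. Listing candidates with this lemma is an idea from the study of approximable sets [12].

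**Proposition 8.** *Suppose a regular relation $R$ has an obstruction. Then $s(R_n)$ and $Q_1(R_n)$ are $2^{\Omega(n)}$ on an infinite arithmetic progression of lengths. Moreover, there is a family of constraints $C$ with a polynomial time DC propagator for which satisfiability of $\text{C\&R}(X,Y,C,C)$ on given domains is NP-hard.*

*Proof.* Let $(x,e,w)$ be an obstruction, and put $Z=Z(x,e)$ and $q=|Z|$. We have $q\ge2$, as otherwise $w\in Z$ and $e\langle x,w\rangle e=e$. Pick $z_0\in Z$ with $z_0\ne x$. Pick words $u,v,u',v'$ such that $\langle u,v\rangle e\langle u',v'\rangle$ is accepting and $\langle u,v\rangle e\langle x,w\rangle e\langle u',v'\rangle$ is not.

For $\ell\ge1$ and $z_1,\dots,z_\ell\in Z$, define
$$\hat x=u\,x^{\ell+2}u',\qquad y(z_1,\dots,z_\ell)=v\,z_0z_1\cdots z_\ell z_0\,v'.$$
Let $n=|\hat x|$, and call these $q^\ell$ rows $y$ *standard*. They all lie in $R[\hat x]$. For a box $B$, let $B_j$ be its projection on the positions of $z_j$. We have the following property.

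> (∗) If $B\subseteq R[\hat x]$ contains a standard row, then $Z\not\subseteq B_j$ for $j=1,\dots,\ell$.

Indeed, $Z\subseteq B_j$ would give $w\in B_j$. Replacing $z_j$ by $w$ in that standard row would then give a member of $B$ outside $R[\hat x]$.

By (∗), a box inside $R[\hat x]$ contains at most $(q-1)^\ell$ standard rows. Hence $s(R_n)\ge(q/(q-1))^\ell$, and Proposition 3(a) gives the bound on $Q_1$.

We now reduce from SAT. Let $r=\lceil\log_2q\rceil$ and fix a surjection $\pi:\{0,1\}^r\to Z$. Given a formula $\varphi$ with $N\ge r$ variables, take $\ell=\binom Nr$ and index the blocks by the $r$-subsets $S$ of the variables. Encode an assignment $\sigma$ as the standard row $E(\sigma)$ whose block $S$ is $\pi(\sigma|_S)$. Define a constraint, with $\varphi$ as its parameter, by
$$C_\varphi=\{\hat x\}\ \cup\ (D^n\setminus R[\hat x])\ \cup\ \{E(\sigma):\sigma\text{ satisfies }\varphi\}.$$

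*The combination is hard.* Fix $X=\hat x$ and require $Y$ to begin with $vz_0$. This excludes $Y=\hat x$. The possible rows for $Y$ are therefore exactly the encodings of satisfying assignments.

*The constraint alone is easy.* To enforce DC it suffices to decide, $nd$ times, whether $C_\varphi$ meets a box $B$. It does if $\hat x\in B$ or $B\not\subseteq R[\hat x]$. Otherwise it can meet $B$ only in a standard row. If $Z\subseteq B_S$ for some $S$, the answer is then no by (∗).

In the remaining case, let $A_k$ be the set of assignments $\sigma$ to the first $k$ variables such that $\pi(\sigma|_S)\in B_S$ for all $r$-subsets $S\subseteq\{1,\dots,k\}$. Since $\pi$ is onto, $A_k$ misses a pattern on every such $S$. By the Sauer–Shelah lemma, $|A_k|=O(N^{r-1})$.

Every member of $A_{k+1}$ extends a member of $A_k$, so we can list $A_0,\dots,A_N$ in polynomial time. The set $A_N$ includes every $\sigma$ with $E(\sigma)\in B$. We check whether one of its members satisfies $\varphi$ and has its encoding in $B$. ∎

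**Proposition 9.** *For every regular ordering $R$, exactly one of the following holds, and it is decidable from the automaton which one.*

1. *The cover number is polynomially bounded. DC on C&R takes polynomial time for all row constraints that have polynomial time DC propagators.*
2. *The cover number is exponential on an infinite arithmetic progression of lengths. DC on C&R is NP-hard for some family of constraints that has a polynomial time DC propagator, even with the same constraint on both rows.*

*Proof.* If neither $R$ nor $R^{-1}$ has an obstruction, Propositions 6 and 7 give case 1. Otherwise Proposition 8, applied to $R$ or $R^{-1}$, gives case 2.

For decidability, fix an idempotent $e$. We have $w\in\mathrm{hull}(Z(x,e))$ iff for every position $i$ there is a word $z$ with $\langle x,z\rangle=e$ and $z[i]=w[i]$. Regular languages are effectively closed under projection and Boolean operations, so we can build an automaton for these pairs $(x,w)$. We intersect its language with the regular condition $e\not\le e\langle x,w\rangle e$ and test for emptiness. We do this for each $e$, and for both $R$ and $R^{-1}$. ∎

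**Example 2.** Suppose we order nurses by when they change shift. Let $\Delta(x)[i]$ be 1 if $x[i]\ne x[i+1]$ and 0 otherwise, and put $x\preceq y$ iff $\Delta(x)\le_{lex}\Delta(y)$. This is a regular ordering.

With two shifts, prescribing a prefix of $\Delta(y)$ gives a union of two boxes. So $s\le2n$, and case 1 holds.

With three shifts, one section consists of the $3\cdot2^{n-1}$ rows that change every day. A box inside it has disjoint adjacent domains, so for $n\ge2$ it contains at most $2^{\lceil n/2\rceil}$ rows. Case 2 holds. Adding a third shift thus turns a tractable combination into an NP-hard one.

### 3.4 The C&R constraint for Hamming distance

Let $H_{\ge k}$ and $H_{\le k}$ require two rows to differ in at least $k$, and at most $k$, positions.

**Proposition 10.** *For $1\le k<n$,*
$$\frac{\binom nk-1}{n}\le Q_1(H_{\ge k})\le Q_2(H_{\ge k})=O\!\Big(8^k\tbinom nk\,n^2\log d\Big),\qquad Q_1(H_{\le k})\ge\frac{d^{\,n-k}}{2nd}.$$

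*Proof.* The section $H_{\ge k}[x]$ is the union of one box for each set of $k$ positions on which to differ from $x$. Conversely, take two rows that differ from $x$ on exactly two different $k$-sets. A box containing both also contains a row at distance $k-1$. So $s(H_{\ge k})=\binom nk$.

Alon, Jin and Sudakov [13, Theorem 1.5] proved the following over any alphabet. If $m$ pairs of words satisfy $\mathrm{dist}(a_i,b_i)\ge t+1$, and $\mathrm{dist}(a_i,b_j)\le t$ for $i\neq j$, then $m\le2^{t+1}$. Thus $\mu(H_{\ge k})\le2^k$. Propositions 2 and 3(a) give the bounds for $H_{\ge k}$.

For $H_{\le k}$, take distinct values $a,b$. The pairs $(a^kz,b^kz)$ with $z\in D^{n-k}$ form an induced matching, and Proposition 3(c) applies. ∎

## 4 Related and future work

The closest earlier result is the C&Lex propagator [1], which builds on Carlsson and Beldiceanu's algorithm for lexicographic chains [14]. Hnich, Kiziltan and Walsh had earlier combined Lex with sums [15]. These works fix the ordering. Bessiere et al. [16] use complexity theory to show that particular conjunctions are hard to propagate, and Hebrard et al. [17] study the complexity of finding similar and diverse solutions.

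Narodytska and Walsh [3] do vary the ordering. They show that recognizing the least member of a symmetry class is NP-hard for some group under every ordering with efficient ranking and unranking. Their hardness comes from the symmetry group and applies to Lex as well. Ours involves only two rows and separates one ordering from another.

The condition that defines an obstruction is modeled on the Pin–Weil inequality for first-order logic with one quantifier alternation [10]. Barloy et al. [18] derive circuit lower bounds from the failure of that inequality, also by inserting one bad block among idempotent blocks. Here the condition is relative to an arbitrary second row and uses hulls in place of subwords.

Several questions remain. Our lower bounds concern general purpose propagators and specially built constraints, so a particular constraint such as Sequence may still combine well with a hard ordering. The polynomial gap between Propositions 2 and 3 could be narrowed. Finally, Propositions 6 and 8 hold for all regular relations, but Proposition 9 is proved only for orderings. Extending it would require understanding how induced matchings grow in a regular relation.
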